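# Worst-Case Noise Limits for Identification of Linear Time-Periodic Systems with Few Fixed Periodic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise can be tolerated when a linear time-periodic system of period $P$ with $n_u$ inputs is identified from $J$ experiments with input period $NP$. The inputs are bounded, fixed in advance, and must work for every system in a class with measured state, nonexpansive state matrices, contraction over one period, and well-conditioned input matrices of full row rank. On this class, the requirement $J\ge Pn_u$ of frequency-domain subspace identification can be relaxed to $J=3n_u$, but at a high price. For fixed dimensions and fixed $JN\ge 3n_u$, every estimator needs an inverse noise variance $M=\exp(\Omega(P^{1/d}))$, where $d=\lfloor J/n_u\rfloor-2$ if $N=1$ and $d=\lfloor JN/n_u\rfloor-1$ if $N\ge2$. Explicit inputs attain the exponent for $N=1$, and also for $N\ge2$ when the state is scalar. For $P^5\le M\le e^P$, the smallest sufficient $JN$ is $\Theta(\ln P/\ln\ln M)$. The lower bound in this last result uses the recent proof of the Komlós conjecture.

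**Index Terms:** Identification, time-varying systems, experiment design, lower bounds.

## I. Introduction

Linear time-periodic (LTP) models describe rotating machinery, multirate control loops, and small deviations from periodic orbits [2]. At a fixed order, their number of parameters grows linearly with the period $P$, and so does the number of samples in one period. Parameter counting therefore suggests that a few periods of data should be enough for identification.

This paper examines that suggestion in the presence of noise. Time-domain subspace methods for LTP systems [3] rely on rank conditions on the data. Yin, Iannelli, and Smith [1] extended the frequency-domain method of [4] to LTP systems and proved consistency. Their excitation condition involves only the inputs, but it needs $J\ge Pn_u$ periodic experiments. The LTP version [6] of the fundamental lemma [5] also excites the lifted system, and needs at least $Pn_u$ periods of data.

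For time-invariant systems, the inputs that work for all controllable systems are characterized in [7], where restricted classes and noisy data are left open. Quantitative guarantees for time-invariant systems are given in [8], [9]. Structured matrices can be recovered from few colored or random probing vectors [10]. To our knowledge, the noise level that a small fixed ensemble can tolerate for LTP systems has not been determined.

The difficulty is that the state is a weighted sum of past inputs, and a time-varying system has much freedom in choosing the weights. It can make the state almost linearly dependent on the current input in all experiments at once. The key observation is that an ensemble can prevent this only through a short chain of samples, each of which enlarges a Gram determinant by a definite factor. The amount of data limits the length of such a chain, and the noise level limits the number of choices for each link.

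The main contribution is a lower bound for all estimators, together with input designs that match it on the class described in the abstract. For fixed $JN\ge3n_u$, the logarithm of the required inverse noise variance has exact order $P^{1/d}$ when $N=1$ or the state is scalar. With one input and one state, three experiments of period $P$ need $e^{\Theta(P)}$. One experiment of period $3P$ has the same number of samples and needs $e^{\Theta(\sqrt P)}$. At noise variance $P^{-5}$ and fixed dimensions, the $Pn_u$ experiments of [1] can be reduced to order $\ln P/\ln\ln P$, and no further.

The lower bounds carry over to any larger model class. They concern inputs that must work for all systems, as in [7], and do not cover inputs randomized after the system is fixed.

The proofs borrow Bang's sign-selection argument [11], the determinant potential of Lai and Wei [12], and the two-point testing method [16]. The bound for growing $JN$ uses the Komlós theorem [13], [14]. The design combines geometrically increasing amplitudes with a coloring related to conflict-free colorings [15].

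## II. Problem Statement

Consider the discrete-time LTP system
$$x(t+1)=A_tx(t)+B_tu(t),\tag{1}$$
where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $n_x\le n_u$, and the matrices have known period $P\ge2$. The monodromy matrix is $\Psi_t=A_{t-1}\cdots A_{t-P}$. Norms are Euclidean or spectral unless marked otherwise. The following problem is studied.

**Given:** $J$ deterministic inputs $u^i$ of period $NP$ with $\|u^i(t)\|\le1$, and steady-state measurements $y^i(t)=x^i(t)+w^i(t)$ for $t=0,\dots,NP-1$.

**Assumptions:** 1) $\|A_t\|\le1$; 2) the $n_x$ singular values of $B_t$ lie in $[1,2]$; 3) $\|\Psi_t\|\le1/10$; 4) the noise entries are i.i.d. $\mathcal N(0,1/M)$ with $M\ge1$. The systems satisfying 1)–3) for all $t$ form the class $\mathcal S$.

**Objective:** for every system in $\mathcal S$, obtain with probability at least $2/3$ estimates such that
$$\max_t\big\|[\hat A_t-A_t\ \ \hat B_t-B_t]\big\|\le1/25 .\tag{2}$$

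An input ensemble is *$M$-informative* if some estimator meets this objective. Let $M^*(P,J,N)$ be the infimum of the $M\ge1$ for which such an ensemble exists. With unit noise variance, $M$ can also be read as the number of input periods that are averaged. Throughout,
$$T=JN,\qquad q=\lfloor T/n_u\rfloor,\qquad d=\begin{cases}q-2,&N=1,\\ q-1,&N\ge2.\end{cases}$$

Let $U_t\in\mathbb R^{T\times n_u}$ have rows $u^i(t+kP)^\top$ for $1\le i\le J$ and $0\le k<N$. Define $X_t$ and $Y_t$ in the same way. Then $\|U_t\|_F^2\le T$ and
$$X_{t+1}=X_tA_t^\top+U_tB_t^\top,\qquad U_{t+P}=SU_t,\qquad X_{t+P}=SX_t,\tag{3}$$
where the permutation matrix $S$ shifts $k$ cyclically. For $N=1$, $S$ is the identity.

## III. Near-Dependencies in Input Ensembles

This section derives the lower bound. Fix a window $\mathcal I=\{a+1,\dots,t\}$ with $2\le t-a\le P$. Call a sequence of vectors $\kappa_s\in\mathbb R^{n_u}$ *admissible with envelope $\mu$* if $\mu_s\ge0$ is nondecreasing and
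$$\mu_s\le\|\kappa_s\|\le2\mu_s .$$

### A. Indistinguishable systems

**Lemma 1.** Let $\kappa_{a+1},\dots,\kappa_{t-1}$ be admissible with a positive envelope, and let $\kappa_t$ be arbitrary. If the ensemble is $M$-informative, then
$$\Big\|\sum_{s\in\mathcal I}U_s\kappa_s\Big\|>M^{-1/2}\max\{\mu_{t-1},\|\kappa_t\|\}.\tag{4}$$

*Proof.* For $a<s<t$, give $B_s$ the first row $\kappa_s^\top/\mu_s$, and choose its other rows orthonormal and orthogonal to the first. For $a+1<s<t$, let $A_s=(\mu_{s-1}/\mu_s)I$. At all unassigned phases, let $A_s=0$ and $B_s=\frac32[I\ \ 0]$. This system belongs to $\mathcal S$ and has $A_{a+1}=A_t=A_{t+1}=0$. By (3),
$$\mu_{t-1}X_te_1=\sum_{a<s<t}U_s\kappa_s .$$

Suppose (4) fails. Let $(\xi,\eta)$ be $(\mu_{t-1}e_1,\kappa_t)$ scaled to unit length, so that $\|X_t\xi+U_t\eta\|\le M^{-1/2}$. Obtain a second system in $\mathcal S$ by adding $\frac1{10}e_1[\xi^\top\ \eta^\top]$ to $[A_t\ B_t]$.

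Since $A_{t+1}=0$, the two steady states agree at every phase except $t+1$. There they differ by $\frac1{10}(X_t\xi+U_t\eta)e_1^\top$. The two data distributions therefore have Kullback–Leibler divergence at most $1/200$, and total variation distance at most $1/20$ by Pinsker's inequality.

The parameters differ by $1/10>2/25$, so the two events (2) are disjoint. They cannot both have probability at least $2/3$ under their respective systems. ∎

### B. Balancing weighted inputs

Put $\epsilon=1/((T+1)\sqrt{PM})$. For weights $\nu\in[0,1]^{\mathcal I}$, let $W$ have block columns $\nu_sU_s$, and define
$$G=\epsilon^2I+WW^\top,\qquad \Pi=W^\top G^{-1}W .$$
Let $\ell_s$ and $\lambda_s$ be the trace and the smallest eigenvalue of the diagonal block $\Pi_{ss}$. Then
$$0\preceq\Pi\preceq I,\qquad n_u\lambda_s\le\ell_s,\qquad \sum_s\ell_s=T-\epsilon^2\operatorname{tr}G^{-1}<T.\tag{5}$$

Part 2) of the next lemma uses the *Komlós theorem* [13]: every finite family of real vectors of Euclidean norm at most one has a signed sum with maximum norm below $3\sqrt{2\pi}<8$. Another proof, with a different constant, is given in [14].

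**Lemma 2.** There are vectors $z_s\in\mathbb R^{n_u}$ with $\|\sum_s\nu_sU_sz_s\|\le\epsilon\sqrt P$ such that

1. $1-\lambda_s\le\|z_s\|\le2(1+T\ell_s/8)$ for all $s$.

If all $\lambda_s\le1/(576n_u)$, they can instead be chosen such that

2. $2/3\le\|z_s\|\le4/3$ for all $s$.

*Proof.* Let $f_s$ be a unit eigenvector of $\Pi_{ss}$ for $\lambda_s$. Let $v$ have blocks $v_s=\pm f_s$, and put $z=v-\Pi v$. For any choice of signs, $Wz=\epsilon^2G^{-1}Wv$. Since $\epsilon^2G^{-2}\preceq G^{-1}$,
$$\|Wz\|^2\le\epsilon^2v^\top\Pi v\le\epsilon^2P .$$

For 1), choose the signs to minimize $v^\top\Pi v$, following [11]. The average over all signs is $\sum_s\lambda_s$, so the minimum is at most $T$. Flipping one sign cannot lower the value, which gives $v_s^\top(\Pi v)_s\le\lambda_s$. Hence $\|z_s\|\ge v_s^\top z_s\ge1-\lambda_s$. By Cauchy–Schwarz,
$$\|(\Pi v)_s\|^2\le\|\Pi_{ss}\|\,v^\top\Pi v\le T\ell_s .$$
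The upper bound follows from $1+\sqrt x\le2+x/4$.

For 2), let $\tilde f_s$ have $f_s$ in block $s$ and zeros elsewhere. Then $\|\Pi\tilde f_s\|^2\le\lambda_s$, because $\Pi^2\preceq\Pi$. The Komlós theorem gives signs with $\|\Pi v\|_\infty\le8/\sqrt{576n_u}$. Every block of $\Pi v$ then has norm at most $1/3$. ∎

The weights are now chosen to make $\kappa_s=\nu_sz_s$ admissible. Two parameter settings are used, one for each part of Lemma 2:

| Setting | $\theta$ | $r_s$ | $\Gamma$ | $D$ |
|---|---|---|---|---|
| 1 | $\dfrac{T}{T+1}$ | $\dfrac{1-\min\{\lambda_{s+1},\theta\}}{1+T\ell_s/8}$ | $e^{3T^2}$ | $q$ |
| 2 | $\dfrac1{576n_u}$ | $1$ | $1$ | $576T$ |

**Lemma 3.** Let the ensemble be $M$-informative. In either setting, there are weights $\nu\in(0,1]^{\mathcal I}$ and times $a=c_0<c_1<\dots<c_j=t-1$, with $1\le j\le D-1$, such that

1. $\ell_s\ge\theta$ for $s\in\{c_1,\dots,c_j,t\}$;
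2. $\nu_{a+1}\le\dots\le\nu_{t-1}$;
3. $\nu_s\ge\nu_{c_i}/\Gamma$ for $c_{i-1}<s\le c_i$.

*Proof.* Let $Q_s=U_s^\top(G-\nu_s^2U_sU_s^\top)^{-1}U_s$. The matrix inversion lemma gives $\Pi_{ss}=\nu_s^2Q_s(I+\nu_s^2Q_s)^{-1}$. Thus $\lambda_s\le\theta$ if and only if
$$\nu_s\le\bar\nu_s:=\Big(\frac{\theta}{(1-\theta)\lambda_{\min}(Q_s)}\Big)^{1/2}\in(0,\infty],$$
and equality holds in one exactly when it holds in the other. Consider the equations
$$\nu_s=\begin{cases}\min\{1,\bar\nu_s\},&s=t-1,\ t,\\ \min\{r_s\nu_{s+1},\bar\nu_s\},&s\le t-2.\end{cases}\tag{6}$$
The right-hand side is a continuous map of $[0,1]^{\mathcal I}$ into itself, so Brouwer's theorem provides a solution. Its entries are positive by backward induction. It satisfies 2), and $\lambda_s\le\theta$ for all $s$. Call $s$ *saturated* if $\lambda_s=\theta$.

Take $z_s$ from the corresponding part of Lemma 2 and put $\kappa_s=\nu_sz_s$. In Setting 2, the sequence $(\kappa_s)_{s<t}$ is admissible with envelope $\mu_s=2\nu_s/3$. In Setting 1, let
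$$\mu_s=\min\{\|\kappa_s\|,\ \nu_s(1+T\ell_s/8)\}.$$
Then $\nu_s(1-\lambda_s)\le\mu_s\le\|\kappa_s\|\le2\mu_s$. For $s\le t-2$, (6) gives $\mu_s\le\nu_{s+1}(1-\lambda_{s+1})\le\mu_{s+1}$. The sequence is again admissible.

If $t-1$ or $t$ were unsaturated, its weight would be one. We would then have $\max\{\mu_{t-1},\|\kappa_t\|\}\ge1/(T+1)$, while
$$\Big\|\sum_sU_s\kappa_s\Big\|\le\epsilon\sqrt P=\frac{M^{-1/2}}{T+1}.$$
This contradicts Lemma 1, so both times are saturated.

Let $c_1,\dots,c_j$ be all saturated times before $t$. Property 1) holds, and (5) gives $(j+1)n_u\theta<T$. In Setting 1 this reads $(j+1)n_u<T+1$, so $j+1\le q$. In Setting 2 it gives $j+1<576T$.

At every unsaturated time, $\nu_s=r_s\nu_{s+1}$. Property 3) therefore follows from $\prod_sr_s\ge1/\Gamma$. This is immediate in Setting 2. In Setting 1, use $-\ln(1-\lambda)\le(T+1)\lambda$ for $\lambda\le\theta$, together with (5), to obtain
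$$-\sum_s\ln r_s\le T(T+1)+T^2/8\le3T^2 .\qquad∎$$

### C. The lower bound

**Theorem 1.** Suppose an $M$-informative ensemble exists for the problem in Section II. Let $\Lambda=\ln(1+(T+1)^2P^2M)$ and $C_T=2(T+1)e^{6T^2}$. Then $q\ge2$, and
$$P\le C_T^{\,d+1}\Lambda^d,\tag{7}$$
$$P\le(1+576\,n_uT\Lambda)^{576T}.\tag{8}$$
Only (8) relies on the Komlós theorem.

*Proof.* Lemma 3 in Setting 1 gives $q\ge2$. Define the unweighted Gram matrices
$$G_{a,c}=\epsilon^2I+\sum_{a<s\le c}U_sU_s^\top .$$
Call $c\in\{a+1,\dots,a+P\}$ a *successor* of $a$ if
$$\operatorname{tr}(U_c^\top G_{a,c}^{-1}U_c)\ge\theta/\Gamma^2 .$$

We first count successors. Applying $1-x\le-\ln x$ to eigenvalues gives
$$\operatorname{tr}(U_c^\top G_{a,c}^{-1}U_c)=\operatorname{tr}(I-G_{a,c}^{-1}G_{a,c-1})\le\ln\frac{\det G_{a,c}}{\det G_{a,c-1}} .$$
The right-hand side telescopes over $c$. By the arithmetic-geometric mean inequality, its sum is at most $T\ln(1+P/\epsilon^2)=T\Lambda$. Each time therefore has at most $R=T\Lambda\Gamma^2/\theta$ successors.

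In Lemma 3, each $c_i$ is a successor of $c_{i-1}$. Indeed, property 3) and $\nu_{c_i}\le1$ give $G\succeq(\nu_{c_i}/\Gamma)^2G_{c_{i-1},c_i}$, so
$$\theta\le\ell_{c_i}\le\Gamma^2\operatorname{tr}(U_{c_i}^\top G_{c_{i-1},c_i}^{-1}U_{c_i}).\tag{9}$$

Now take $a=0$ and $t=2,\dots,P$. Each of the times $1,\dots,P-1$ is reached from $0$ in at most $D-1$ successor steps. Hence
$$P\le\sum_{j=0}^{D-1}R^j\le(1+R)^{D-1}.\tag{10}$$
Setting 2 gives (8). In Setting 1 we have $1+R\le C_T\Lambda$, which gives (7) for $N\ge2$.

For $N=1$, one step can be saved. In this case $\bar G=G_{t-P,t}$ does not depend on $t$. In Setting 1, let $Z$ be the set of phases $s$ with $\operatorname{tr}(U_s^\top\bar G^{-1}U_s)\ge\theta/\Gamma^2$. These traces sum to less than $T$, so $|Z|\le C_T/2$.

For each phase $t$, apply Lemma 3 with $a=t-P$. Let $c\in\{c_1,t\}$ have the smaller weight. By properties 2) and 3), all weights are at least $\nu_c/\Gamma$. The argument for (9) then shows that the phase of $c$ lies in $Z$.

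Thus either $t\in Z$, or $t-1$ is reached from a phase in $Z$ in at most $q-2$ steps. The successor relation is invariant under shifts by $P$, so
$$P\le2|Z|(1+R)^{q-2}\le C_T^{\,q-1}\Lambda^{q-2}.\qquad∎$$

*Remark 1.* The derivation of (10) does not need periodic inputs. For $a=0$, both systems in Lemma 1 forget their state at phase $1$. Hence (10) also holds for any fixed bounded open-loop records that start at phase $1$ and comprise $T$ whole periods, even with known initial states.

## IV. Design of Periodic Input Ensembles

An ensemble has *margin* $\tau\in(0,1]$ if, for every system in $\mathcal S$ and all $t$ and $\xi$,
$$\|X_t\|\le5,\qquad\sigma_{\min}(U_t)\ge\tau,\qquad\operatorname{dist}(X_t\xi,\operatorname{range}U_t)\ge\tau\|\xi\|.\tag{11}$$
By (3), it suffices to check $P$ consecutive times. The assumptions also give
$$\|X_t\|\le\tfrac{20}{9}\sum_{s=0}^{P-1}\|U_s\|.\tag{12}$$

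Below, $F_0,F_1,\dots\in\mathbb R^{T\times n_u}$ have orthonormal columns and mutually orthogonal ranges. For $0\le s<P$, each $U_s$ is one of these matrices times an amplitude in $(0,1]$, so the input bound holds. The index of that matrix is called the *color* of $s$.

### A. A pulse sequence

**Lemma 4.** Let $h,g,b$ be positive integers, $0\le L\le(bg)^h$, and $\gamma=(60g)^{-bh}$. There are colors $\chi(1),\dots,\chi(L+1)\in\{1,\dots,h+g\}$ and amplitudes $\omega_1,\dots,\omega_L\ge\gamma$, of sum at most $1/8$, with the following property. For $2\le t\le L+1$ and every admissible $\kappa_1,\dots,\kappa_{t-1}$, some color $j\ne\chi(t)$ satisfies
$$\Big\|\sum_{s<t,\ \chi(s)=j}\omega_s\kappa_s\Big\|\ge\gamma\mu_{t-1}.$$

*Proof.* Take a forest with $bg$ roots at depth one, in which every node of depth below $h$ has $bg$ children. Number the nodes in depth-first preorder. The first $L$ nodes will be used.

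Split each set of siblings, including the set of roots, into $b$ consecutive groups of size $g$. A node at depth $k$ in group $i$ has *rank* $kb-i+1$ and amplitude $(10g)^{-\text{rank}}$. All ranks lie in $\{1,\dots,bh\}$.

Color the nodes in order, followed by one extra index. The color of $t$ must differ from the colors of $t-1$, of the ancestors of $t-1$, and of the earlier members of the group of $t$. This excludes at most $h+g-1$ colors. Every ancestor of $t$ is $t-1$ or one of its ancestors, so no node shares a color with a descendant.

Let $c$ be a node in group $i$. Consider groups $1,\dots,i$ of its sibling set, together with all their descendants. We claim that at most $(2g)^l$ groups in this set have rank $\operatorname{rank}(c)+l$. At the depth of $c$ there is at most one. At $k\ge1$ levels deeper we must have $l\ge i+(k-1)b$, and the number of such groups is $ig(bg)^{k-1}\le(2g)^{i+(k-1)b}$.

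Each group contains a given color at most once. Outside the group of $c$, each color therefore has total amplitude at most
$$\omega_c\sum_{l\ge1}5^{-l}=\omega_c/4\tag{13}$$
in this set. Taking $c$ to be the last root bounds the sum of all amplitudes by $g\cdot\frac54\cdot\frac1{10g}=\frac18$.

Let $c_1<\dots<c_k=t-1$ be the path from a root to $t-1$, and put $c_0=0$. None of its colors equals $\chi(t)$. Let $\varrho$ be the largest norm of the sums for these colors, and put $m_i=\omega_{c_i}\mu_{c_i}$.

Consider the color of $c_i$. Nodes in $(c_i,t)$ are descendants of $c_i$ and contribute nothing. By (13), nodes in $(c_{i-1},c_i)$ contribute at most $m_i/2$ in norm. For $l<i$, nodes in $(c_{l-1},c_l]$ contribute at most $5m_l/2$. The node $c_i$ itself contributes at least $m_i$. Hence
$$m_i\le2\varrho+5\sum_{l<i}m_l .$$
Induction gives $m_i\le2\cdot6^{i-1}\varrho$. Thus $\varrho\ge6^{-h}(10g)^{-bh}\mu_{t-1}\ge\gamma\mu_{t-1}$. ∎

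### B. Inputs with the period of the system

Let $N=1$, $J\ge(h+g+1)n_u$, and $P\le(bg)^h+2$. Apply Lemma 4 with $L=P-2$, and set
$$U_0=F_0,\qquad U_s=\omega_sF_{\chi(s)}\ \ (1\le s\le P-2),\qquad U_{P-1}=F_{\chi(P-1)}.\tag{14}$$

**Lemma 5.** The ensemble (14) has margin $\gamma/8$.

*Proof.* The first two conditions in (11) follow from (12) and Lemma 4. Fix $1\le t\le P$ and $\xi$. Define
$$\xi_{t-1}=(I-\Psi_t^\top)^{-1}\xi,\qquad \xi_{s-1}=A_s^\top\xi_s,\qquad\kappa_s=B_s^\top\xi_s .$$
Since $X_{t-P}=X_t$, (3) gives
$$X_t\xi=\sum_{s=t-P}^{t-1}U_s\kappa_s.\tag{15}$$
The coefficients are admissible with envelope $\mu_s=\|\xi_s\|$, and $\mu_{t-1}\ge\|\xi\|/2$. Let $\varrho$ be the distance in (11). It is at least $\|F_j^\top X_t\xi\|$ for every color $j$ other than that of $t$.

For $t=P$, the color $\chi(P-1)$ gives $\varrho\ge(1-2/8)\mu_{t-1}$. For $t<P$, color $0$ gives $\varrho\ge\mu_0$, which settles $t=1$.

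For $2\le t<P$, use the color supplied by Lemma 4. The terms with $s<0$ contribute at most $2\cdot\frac98\mu_0\le\frac94\varrho$. Hence $\varrho\ge\gamma\mu_{t-1}-\frac94\varrho$, and $\varrho\ge\gamma\mu_{t-1}/4$. ∎

### C. Inputs with a longer period

For $N\ge2$, the shift $S$ can move large pulses into an orthogonal direction after each period. This allows one more level of increasing amplitudes.

Let $n_x=1$, $q\ge3$, $g=1$, $h=q-2$, and $2b<P\le b^{h+1}$. The coordinates $(i,k)$ with $k$ even and $k\le N-2$ number $J\lfloor N/2\rfloor\ge T/3\ge n_u$. Let $F_0$ select $n_u$ of them. Then $V=S^{-1}F_0$ is orthogonal to $F_0$.

Choose $V'\in\mathbb R^{T\times n_u}$ with orthonormal columns, orthogonal to both $F_0$ and $V$. Put $F_1=(V+V')/\sqrt2$ and $F_2=(V-V')/\sqrt2$, and complete the family up to $F_{q-1}$.

Choose times $0=p_0<\dots<p_b=P-1$ with gaps between $2$ and $b^h+2$. Apply Lemma 4 in each gap, with $L_i=p_i-p_{i-1}-2$. With $\alpha=10^{-3}$, set
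$$\begin{aligned}
U_{p_i}&=\alpha^{b-i}F_0,&&0\le i\le b&&\text{(markers)},\\
U_{p_i-1}&=\alpha^{2b+1-i}F_{\chi(L_i+1)},&&1\le i\le b&&\text{(guards)},\\
U_{p_{i-1}+s}&=\alpha^{3b}\omega_sF_{\chi(s)},&&1\le s\le L_i .
\end{aligned}\tag{16}$$

**Lemma 6.** The ensemble (16) has margin $\alpha^{4b}\gamma/8$.

*Proof.* The markers and guards have the distinct amplitudes $1,\alpha,\dots,\alpha^{2b}$. All other amplitudes sum to at most $\alpha^{2b+1}$. Hence, within one period,
$$\sum_{s:\ \|U_s\|<\alpha^k}\|U_s\|\le2\alpha^{k+1},\qquad0\le k\le2b.\tag{17}$$
By (12), $\|X_t\|\le2.3$. Every amplitude is at least $\alpha^{3b}\gamma$. It remains to bound $\varrho=\operatorname{dist}(X_t,\operatorname{range}U_t)$ for $0\le t<P$.

Write $X_t=\sum_{s<t}U_s\kappa_s$ with $\kappa_s=A_{t-1}\cdots A_{s+1}B_s^\top$. The envelope is $\mu_s=|A_{t-1}\cdots A_{s+1}|$, with $\mu_{t-1}=1$. Since the state is scalar, $\psi=|\Psi_t|$ is independent of $t$, and
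$$\mu_{s-P}=\psi\mu_s,\qquad\psi\le\mu_{-1}.$$

Since $U_{-1}=V$, (17) and $\psi\le1/10$ give
$$\|X_0-VB_{-1}^\top\|\le4\alpha+2(1+2\alpha)/9<0.23 .$$
Therefore $\|V^\top X_0\|\ge0.7$, which settles $t=0$. Also $\|F_j^\top X_0\|\ge0.4$ for $j=1,2$. For $t\ge1$, we use
$$X_t=\pm\mu_{-1}X_0+\sum_{s=0}^{t-1}U_s\kappa_s .$$

*Case 1: $t\ge1$ is a marker.* Let the guard $t-1$ have amplitude $v$ and color $j$. Choose $j'\in\{1,2\}\setminus\{j\}$. Projection on $F_{j'}$ and on $F_j$ gives, by (17),
$$\varrho\ge0.4\mu_{-1}-4\alpha v,\qquad\varrho\ge v-4\alpha v-2.3\mu_{-1}.$$
Adding six times the first inequality to the second yields $\varrho\ge v/8\ge\alpha^{2b}/8$.

*Case 2: $t$ is not a marker.* We may assume $\varrho\le\alpha^{b+1}$, since otherwise the claim holds. Project on one of $F_1,F_2$ that is orthogonal to $U_t$. This gives $\varrho\ge0.4\mu_{-1}-4\alpha^{b+1}$, so
$$\psi\le\mu_{-1}\le13\alpha^{b+1}.$$

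Let $p$ be the last marker before $t$, with amplitude $v\ge\alpha^b$, and project on $F_0$. The term $s=p$ has norm at least $v\mu_p$, and the terms with $p<s<t$ vanish. The other terms are bounded as follows.

- For $0\le s<p$, only smaller markers contribute, with total at most $4\alpha v\mu_p$.
- For $-P\le s<0$, the markers are multiples of $V$ and vanish. The rest contribute at most $4\alpha^{b+1}\mu_p$.
- For $s<-P$, the total is at most $2(1+2\alpha)\frac{\psi}{1-\psi}\mu_p\le39\alpha^{b+1}\mu_p$.

Hence $\varrho\ge(1-47\alpha)v\mu_p\ge\alpha^b\mu_p/2$. If $t=p+1$, then $\mu_p=1$ and the claim follows.

Otherwise write $X_t=\pm\mu_pX_{p+1}+\sum_{p<s<t}U_s\kappa_s$ and apply Lemma 4:
$$\varrho\ge\alpha^{3b}\gamma-2.3\mu_p\ge\alpha^{3b}\gamma-4.6\,\alpha^{-b}\varrho .$$
This gives $\varrho\ge\alpha^{4b}\gamma/6$. ∎

## V. Algorithm & Optimality Analysis

With these ensembles, a least-squares fit at each phase is sufficient.

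> **Algorithm 1: Identification with few periodic inputs**
>
> 1. Apply the ensemble (14) or (16) and record the steady-state response.
> 2. Form $Y_0,\dots,Y_{P-1}$ and set $Y_P=SY_0$.
> 3. For $t=0,\dots,P-1$, compute $[\hat A_t\ \hat B_t]^\top=[Y_t\ U_t]^\dagger Y_{t+1}$.

**Lemma 7.** If the ensemble has margin $\tau$, steps 2 and 3 meet the objective whenever
$$M\ge10^6\,\tau^{-4}\big(Tn_x+2\ln(3P)\big).$$

*Proof.* Let $r=\|X_t\xi+U_t\eta\|$. By (11), $\|\xi\|\le r/\tau$ and $\|\eta\|\le6r/\tau^2$. Hence $\sigma_{\min}[X_t\ U_t]\ge\sigma:=\tau^2/7$.

Put $E_t=Y_t-X_t$. Gaussian concentration and a union bound give, with probability at least $2/3$,
$$\max_t\|E_t\|_F\le M^{-1/2}\Big(\sqrt{Tn_x}+\sqrt{2\ln(3P)}\Big)\le\sigma/100 .$$
On this event, $\sigma_{\min}[Y_t\ U_t]\ge0.99\sigma$. Since
$$Y_{t+1}=[Y_t\ U_t][A_t\ B_t]^\top+E_{t+1}-E_tA_t^\top,$$
the estimation error is at most $2/99<1/25$. ∎

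The first optimality result keeps the amount of data per phase fixed.

**Theorem 2.** Consider the problem in Section II with fixed $n_x\le n_u$ and fixed $J,N$ such that $JN\ge3n_u$. As $P\to\infty$,
$$\ln M^*(P,J,N)=\Omega(P^{1/d}).$$
If $N=1$ or $n_x=1$, then
$$\ln M^*(P,J,N)=\Theta(P^{1/d}).$$

*Proof.* By (7), $\Lambda=\Omega(P^{1/d})$. Since $\Lambda\le\ln M+O(\ln P)$, the lower bound follows.

For the upper bound, take $g=1$, $h=q-2$, and $b=\lceil P^{1/d}\rceil$. If $N=1$, then $h=d$ and Lemma 5 applies. If $N\ge2$ and $n_x=1$, then $h+1=d\ge2$. In that case $2b<P\le b^{h+1}$ for large $P$, and Lemma 6 applies. Both margins are $e^{-O(b)}$, so Lemma 7 completes the proof. ∎

The second result fixes the noise level and asks how much data is needed.

**Theorem 3.** Consider the problem in Section II with fixed $n_x\le n_u$. For large $P$, uniformly over $P^5\le M\le e^P$, the smallest $JN$ that admits an $M$-informative ensemble is
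$$\Theta\!\left(\frac{\ln P}{\ln\ln M}\right).$$
This order is attained with $N=1$.

*Proof.* Put $k=\ln M$. The lower bound is immediate if $T\ge\ln P$. Otherwise, for large $P$, we have $\Lambda\le2k$ and $1+576n_uT\Lambda\le k^3$. Then (8) gives $T\ge\ln P/(1728\ln k)$.

For the upper bound, use (14) with $J=(h+g+1)n_u$.

If $k\le(\ln P)^4$, let $b=1$, and let $g=h$ be the least integer with $h^h\ge P$. Then $h\sim\ln P/\ln\ln P$, so $J=O(\ln P/\ln k)$. Also $\gamma^{-1}=(60h)^h=P^{1+o(1)}$. Lemmas 5 and 7 require only $M\ge P^{4+o(1)}$, which holds.

If $k>(\ln P)^4$, let $g=1$, $b=\lceil\sqrt k\,\rceil$, and $h=\lceil2\ln P/\ln k\rceil$. Then $b^h\ge P$. Since $k\le P$, we have $J=O(\ln P/\ln k)$. The logarithm of the threshold in Lemma 7 is $O(bh)=O(k^{3/4})$, which is below $k$ for large $P$. ∎

## VI. Examples

The following analytical examples have $n_x=n_u=1$.

*Example 1.* Take $J=3$, $N=1$, and $P\ge3$. With $h=g=1$ and $b=P-2$, the design (14) is simple. The first input is a unit pulse at phase $0$. For $1\le s\le P-1$, the second input equals $10^{s-P+1}$ at odd $s$, and the third equals $10^{s-P+1}$ at even $s$. All other samples are zero.

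Without noise, these three experiments identify every system in $\mathcal S$, for any such $P$. Their margin is exponentially small. Theorem 2 shows that no other three inputs of period $P$ avoid an exponential noise requirement. By (7), two inputs of period $P$ fail at every noise level once $P$ is large.

*Example 2.* Ensembles with equal numbers of samples can have different exponents. Theorem 2 gives:

| $J$ | $N$ | Samples | $\ln M^*$ |
|---|---|---|---|
| 3 | 1 | $3P$ | $\Theta(P)$ |
| 1 | 3 | $3P$ | $\Theta(P^{1/2})$ |
| 4 | 1 | $4P$ | $\Theta(P^{1/2})$ |
| 2 | 2 | $4P$ | $\Theta(P^{1/3})$ |
| 1 | 4 | $4P$ | $\Theta(P^{1/3})$ |

*Example 3.* It matters that one ensemble must serve all systems. Fix a system first, take $J=2$ and $N=1$, and draw the input samples independently and uniformly from $[-1/P,1/P]$.

Condition on all phases except $t-1$. By (15), the component of $X_t$ normal to $U_t$ has density $O(P)$. Also $\Pr(\|U_t\|<\tau)=O(P\tau)$. By (12) and a union bound, (11) holds for this particular system with probability $0.99$ and $\tau$ of order $P^{-2}$. A polynomial $M$ is then enough for it, although every realized ensemble remains subject to Theorem 1.

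## VII. Conclusions

We have quantified how far the ensemble requirement of [1] can be reduced on a well-conditioned class of LTP systems with measured state. With fixed inputs and fixed $JN\ge3n_u$, the inverse noise variance must be $\exp(\Omega(P^{1/d}))$. This exponent is attained when $N=1$ or the state is scalar. At noise variance $P^{-5}$, the necessary and sufficient number of data periods has order $\ln P/\ln\ln P$. The exact exponent for $N\ge2$ with several states remains open, as do matching designs for partially measured states.
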